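# Quantum and classical counting statistics in all-to-all QSSEP from a martingale bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit domain-wall melting in the quantum symmetric simple exclusion process with all-to-all hoppings. Bernard, Piroli and Scopa found that its charge full-counting statistics agrees, in the thermodynamic limit, with that of the classical exclusion process. We give a short proof which needs neither the eigenvalue dynamics nor an evolution equation for either generating function. For real counting fields, Jensen's inequality and a martingale bound confine the difference between zero and an explicit multiple of $1/L$. The estimate is uniform in time and holds for any subsystem and any initial occupation configuration. A bound of the same order holds for complex counting fields, locally uniformly away from the branch cut. For a half-filled domain wall cut at the wall, the same martingale bound and one Itô computation give the explicit spectral moments, entanglement entropy and counting statistics.

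## 1. Introduction

Noisy free fermions are among the few many-body systems in which a single quantum history can be compared analytically with the average over histories. The standard example is the quantum symmetric simple exclusion process (QSSEP), whose mean dynamics is the classical SSEP [1]. If $Z$ is the generating function of the charge for a given noise realization, the quantum full-counting statistics is described by $\mathbb E\log Z$ and the classical one by $\log\mathbb E Z$. Their agreement at large scales was first studied in stationary states [2, 3].

Bernard, Piroli and Scopa [4] obtained the agreement at finite times, for a domain wall melting on the complete graph. They identify the correlation spectrum with a Jacobi process [5] and import its limiting moments from free probability [6], which gives them the entropy and the counting statistics. They then derive a nonlinear evolution equation for each of the two generating functions, close the quantum one by self-averaging, and compare the solutions.

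Bayona-Pena, Gramellini and Piroli [7], also starting from the Jacobi process, later solved the limiting equation by characteristics and reduced the entropy to a single series. For the one-dimensional chain, McCulloch [8] derived the quantum–classical agreement by comparing $\mathbb EZ$ and $\mathbb EZ^{-1}$ in macroscopic fluctuation theory, under an assumption on the dominant saddle. In random-matrix language, the problem is to compare a spectrum with the zeros of its averaged characteristic polynomial; see Refs. [9, 10].

In this work we prove the conclusions of Ref. [4] without the Jacobi process. The difference $\log\mathbb EZ-\mathbb E\log Z$ depends only on the fluctuations of $\log Z$. Although $\log Z$ is extensive, it is the endpoint of a martingale whose quadratic variation is of order one. For real counting fields this observation is the whole comparison: it replaces the eigenvalue equations, both evolution equations and the stability argument. It also gives self-averaging, so that the explicit formulas follow from a computation with finite matrices.

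The tools are not new. The concentration bound is the semigroup argument of Bakry and Émery [11]; see Ref. [12] for concentration of unitary Brownian motion. The product of two reflections used in Sec. 3.2 comes from Refs. [6, 13]. For complex counting fields we use a property of the SSEP discovered by Borcea, Brändén and Liggett [14]. We prove everything we need from these works. Beyond the standard formulas for Gaussian states, we assume only Itô calculus and textbook analysis.

*Outline* — Sec. 2 defines the model and states the theorem. Sec. 3 contains the concentration bound and the thermodynamic limit, from which Sec. 4 reads off the explicit formulas. The comparison with the SSEP is made in Sec. 5, and for real fields it can be read directly after Sec. 3.1. Sec. 6 concludes. Appendix A locates the zeros of the classical generating function. Appendix B, which is not needed for the theorem, computes the leading finite-size correction.

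## 2. Setup

### 2.1. The model and the initial state

Let $\tau=L^{-1}\operatorname{tr}$, and let $T_a$ run over the $L^2$ Hermitian matrices

$$
\frac{E_{jk}+E_{kj}}{\sqrt{2L}},\qquad \frac{i(E_{jk}-E_{kj})}{\sqrt{2L}}\quad(j<k),\qquad \frac{E_{jj}}{\sqrt L},
$$

where $E_{jk}$ are the matrix units. They form a basis with $\operatorname{tr}(T_aT_b)=\delta_{ab}/L$, so that

$$
\sum_aT_aXT_a=\tau(X)\mathbf 1,\qquad \sum_a\operatorname{tr}(T_aX)\operatorname{tr}(T_aY)=\tau(XY).\tag{1}
$$

In the all-to-all QSSEP, $L$ fermionic modes evolve by the unitary increments $e^{-i\,d\hat H}$, with

$$
d\hat H=\sum_a\hat T_a\,dB_a,\qquad \hat T_a=\sum_{j,k}(T_a)_{jk}\,\hat c_j^\dagger\hat c_k ,
$$

and $B_a$ independent real Brownian motions. The initial state is an occupation configuration with $M$ particles. The domain wall is $\hat c_1^\dagger\cdots\hat c_M^\dagger|0\rangle$.

The state remains Gaussian. Its correlation matrix $\Gamma_{jk}=\langle\hat c_k^\dagger\hat c_j\rangle$ is the rank-$M$ projector

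$$
\Gamma(t)=U(t)\Gamma(0)U(t)^\dagger,\qquad dU=-i\,dW\,U-\tfrac12U\,dt,\qquad W=\sum_aT_aB_a ,
$$

with $U(0)=\mathbf 1$. For a smooth function $F$ of such projectors and a Hermitian matrix $X$, define

$$
D_XF(\Gamma)=\frac{d}{d\epsilon}F(e^{-i\epsilon X}\Gamma e^{i\epsilon X})\Big|_{\epsilon=0},\qquad P_tF(\Gamma)=\mathbb E\,F\big(U(t)\Gamma U(t)^\dagger\big).
$$

We write $D_a=D_{T_a}$ and $|\nabla F|^2=\sum_a(D_aF)^2$. By Itô's formula, the semigroup $P_t$ has generator $\mathcal G=\frac12\sum_aD_a^2$. The law of $W$, and hence that of $U(t)$, is unchanged by conjugation with $e^{-i\epsilon X}$. Differentiating in $\epsilon$ gives

$$
D_XP_t=P_tD_X.\tag{2}
$$

The on-site noises $E_{jj}$ are only a convenience. If $F$ is invariant under conjugation by diagonal unitaries, Eq. (2) shows that the corresponding $D_a$ annihilate $P_tF$. Then $P_tF$ also solves the backward equation of the model without these noises. All observables below have this invariance, so their laws are the same in both models.

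### 2.2. Spectral observables and statement of the result

Let $J$ be the upper-left $\ell\times\ell$ block of $\Gamma$, with eigenvalues $\lambda_i\in[0,1]$. For a real function $f$, put

$$
X_f=\frac1\ell\sum_{i=1}^\ell f(\lambda_i),\qquad K_f=\sup_{0<\lambda<1}\lambda(1-\lambda)f'(\lambda)^2 .
$$

The reduced state of the first $\ell$ sites is a product of independent modes with occupations $\lambda_i$ [15]. Its von Neumann entropy is therefore $S_\ell=\ell X_h$, where $h(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$. Its charge $\hat N_\ell$ has generating function

$$
Z(\alpha,t)=\big\langle(1+\alpha)^{\hat N_\ell}\big\rangle=\prod_{i=1}^\ell(1+\alpha\lambda_i).
$$

In the classical all-to-all SSEP, each pair of sites exchanges its occupations at rate $1/L$. Let $Z^{\rm class}(\alpha,t)$ be the mean of $(1+\alpha)^{N_\ell}$ in this process, started from the same configuration. The quantities to be compared are

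$$
Q_L=\frac1\ell\,\mathbb E\log Z,\qquad C_L=\frac1\ell\log Z^{\rm class}.
$$

We take $\alpha\in\Omega=\mathbb C\setminus(-\infty,-1]$, and logarithms are the analytic branches vanishing at $\alpha=0$. This domain contains the real fields $\alpha>-1$ and the values $e^{i\phi}-1$ with $|\phi|<\pi$. It is mapped conformally onto the unit disc by

$$
w=\frac{\sqrt{1+\alpha}-1}{\sqrt{1+\alpha}+1},\qquad \alpha=\frac{4w}{(1-w)^2}.
$$

**Theorem.** *Let $\kappa=\min(t,2)$. Parts (a) and (b) hold for all $1\le\ell\le L$, all $t\ge0$ and every initial occupation configuration.*

*(a) If $f$ is continuous on $[0,1]$ and smooth on $(0,1)$, then*

$$
\operatorname{Var}X_f\le \frac{2\kappa K_f}{L\ell}.
$$

*(b) $Z^{\rm class}$ has no zeros in $\Omega$, and*

$$
0\le C_L-Q_L\le\frac{\kappa\,\alpha^2}{4(1+\alpha)L}\quad(\alpha>-1),\qquad |C_L-Q_L|\le\frac{64\,\kappa}{(1-|w|)^3L}\quad(\alpha\in\Omega).\tag{3}
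$$

*(c) Consider the domain wall with $M=\ell=L/2$, and let*

$$
u_k(t)=\frac{e^{-kt}}{k}\,L^{(1)}_{k-1}(2kt),\tag{4}
$$

*where $L^{(1)}_{k-1}$ is a Laguerre polynomial. As $L\to\infty$, uniformly for $t\ge0$ and for $\alpha$ in compact subsets of $\Omega$,*

$$
\frac1\ell\,\mathbb E\operatorname{tr}J^n\to\frac1{4^n}\binom{2n}{n}+\frac2{4^n}\sum_{k=1}^n\binom{2n}{n-k}u_k(t),\tag{5}
$$

$$
\frac1\ell\,\mathbb ES_\ell\to2\log2-1-\sum_{k\ge1}\frac{u_{2k}(t)}{k(4k^2-1)},\tag{6}
$$

$$
Q_L,\ C_L\to\mathcal F(\alpha,t)=2\log\frac{1+\sqrt{1+\alpha}}2-2\sum_{k\ge1}\frac{(-w)^k}{k}\,u_k(t).\tag{7}
$$

*Moreover, $\mathcal F(\alpha,0)=\log(1+\alpha)$ and*

$$
\partial_t\mathcal F=\frac\alpha2-\alpha(1+\alpha)\,\partial_\alpha\mathcal F+\frac{\alpha^2}2(1+\alpha)(\partial_\alpha\mathcal F)^2.\tag{8}
$$

Part (a) covers the entropy, since $K_h<\infty$. Because the convergence is uniform in time, part (c) includes the stationary results of Ref. [4], for which all $u_k$ vanish.

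Ref. [4] states the $O(1/L)$ estimate with a supremum over an unspecified range of $\alpha$. Eq. (3) gives it on every compact subset of $\Omega$. Some restriction is necessary: Appendix B shows that, at any $t>0$, the supremum over all $\alpha>-1$ is not $O(1/L)$.

## 3. The correlation matrix as a diffusion

### 3.1. Concentration

**Lemma 1.** *Let $F$ be smooth and real, with $|\nabla F|^2\le K$ everywhere. Then $F=F(\Gamma(t))$ satisfies*

$$
\operatorname{Var}F\le\kappa K,\qquad \log\mathbb E\,e^{F-\mathbb EF}\le\kappa K/2 .
$$

*Proof.* The martingale $\xi_s=(P_{t-s}F)(\Gamma(s))$ runs from $\xi_0=\mathbb EF$ to $\xi_t=F$. Its quadratic variation is

$$
[\xi]_t=\int_0^t|\nabla P_{t-s}F|^2(\Gamma(s))\,ds .
$$

Since $\operatorname{Var}F=\mathbb E\,[\xi]_t$ and $\mathbb E\exp(\xi_t-\xi_0-\frac12[\xi]_t)=1$, it suffices to show $[\xi]_t\le\kappa K$. By Eq. (2) and Jensen's inequality,

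$$
|\nabla P_rF|^2=\sum_a(P_rD_aF)^2\le P_r|\nabla F|^2\le K .
$$

Hence $[\xi]_t\le tK$, which is all that is needed at fixed time.

For the bound uniform in time, put $g=P_rF$ and write $D_Xg=\operatorname{tr}(XG)$. The matrix $G$ is Hermitian, and it is traceless because $D_{\mathbf 1}=0$. The commutator $[D_X,D_Y]$ equals $D_{i[X,Y]}$ up to sign. Each $D_bg$ is annihilated by $\mathcal G-\partial_r$, so the product rule and Eq. (1) give

$$
(\mathcal G-\partial_r)|\nabla g|^2=\sum_{a,b}(D_aD_bg)^2\ge\frac14\sum_{a,b}\big([D_a,D_b]g\big)^2=\frac14\sum_a\tau\big((i[G,T_a])^2\big)=\frac12\tau(G^2)=\frac12|\nabla g|^2 .
$$

The maximum principle yields $|\nabla P_rF|^2\le Ke^{-r/2}$, and so $[\xi]_t\le2K$. ∎

We apply the lemma to $F=\operatorname{tr}f(J)=\ell X_f$, with $f$ smooth on $[0,1]$. Let $Y$ be the upper-right block of $\Gamma$. The relation $\Gamma^2=\Gamma$ gives $YY^\dagger=J(1-J)$. With $\Phi=f'(J)\oplus0$, we have $D_XF=\operatorname{tr}(X\,i[\Phi,\Gamma])$. The only nonzero blocks of $i[\Phi,\Gamma]$ are $if'(J)Y$ and its adjoint. By Eq. (1),

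$$
|\nabla F|^2=\frac2L\sum_{i=1}^\ell\lambda_i(1-\lambda_i)f'(\lambda_i)^2\le\frac{2\ell K_f}L .
$$

Lemma 1 therefore reads

$$
\operatorname{Var}X_f\le\frac{2\kappa K_f}{L\ell},\qquad \frac1\ell\log\mathbb E\,e^{\ell X_f}-\mathbb EX_f\le\frac{\kappa K_f}L.\tag{9}
$$

If $f$ is continuous on $[0,1]$ but smooth only in the interior, approximate it uniformly by $f(\epsilon+(1-2\epsilon)\lambda)$. This moves the argument towards $1/2$, so it does not increase $K_f$. Part (a) follows.

### 3.2. The thermodynamic limit

Write $\lambda=\cos^2(\theta/2)$ with $\theta\in[0,\pi]$, so that $K_f=\sup(\partial_\theta f)^2$. We compute the Fourier modes of the angles $\theta_i$. Following Refs. [6, 13], introduce two reflections and their product,

$$
R=\mathbf 1_\ell\oplus(-\mathbf 1_{L-\ell}),\qquad S=2\Gamma-\mathbf 1,\qquad V=RS,
$$

and set $p_k=\tau(V^k)$, $r_k=\tau(V^kR)$. Since $RVR=V^{-1}$, we have $p_{-k}=p_k$, and $V^kR$ is conjugate to $R$ for even $k$ and to $S$ for odd $k$. Thus $r_k$ is a constant, equal to $2\ell/L-1$ or $2M/L-1$ respectively.

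The matrix $\frac12(V+V^{-1})=\frac12(RS+SR)$ is block diagonal. Its upper block is $2J-1$, with eigenvalues $\cos\theta_i$. Applying the $k$-th Chebyshev polynomial and tracing against $\frac12(\mathbf 1+R)$, we get

$$
\sum_{i=1}^\ell\cos k\theta_i=\frac L2\,(p_k+r_k).\tag{10}
$$

From $D_aV=-iR[T_a,S]$ and Eq. (1),

$$
\mathcal GV=r_1R-V,\qquad \sum_a(D_aV)V^j(D_aV)=2r_jR-2p_{j+1}V .
$$

Insert these in the product rule

$$
\mathcal Gp_k=k\,\tau(V^{k-1}\mathcal GV)+\frac k2\sum_{j=0}^{k-2}\sum_a\tau\big((D_aV)V^j(D_aV)V^{k-2-j}\big).
$$

Since $r_{j+2}=r_j$, the result is

$$
\mathcal Gp_k=-kp_k-k\sum_{j=1}^{k-1}p_jp_{k-j}+k\sum_{j=0}^{k-1}r_jr_{k-j}.\tag{11}
$$

This holds for all $L$, $\ell$ and $M$. It is the finite-size form of Ref. [13, Proposition 2.1].

Now take the domain wall with $M=\ell=L/2$. Then $r_k=0$ and $p_k(0)=1$. By Eq. (10), $p_k=X_f$ with $f=\cos k\theta$, so $|p_k|\le1$ and, by Eq. (9), $\operatorname{Var}p_k\le8k^2/L^2$. Define $u_k$ as the solution of the triangular system

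$$
\dot u_k=-ku_k-k\sum_{j=1}^{k-1}u_ju_{k-j},\qquad u_k(0)=1.\tag{12}
$$

We claim that, for each $k$,

$$
\mathbb Ep_k=u_k+O(L^{-2})\quad\text{uniformly in }t,\qquad\text{and hence}\qquad |u_k|\le1.\tag{13}
$$

Assume this for indices below $k$. By Eq. (11) and the variance bound, $e_k=\mathbb Ep_k-u_k$ obeys $\dot e_k=-ke_k+O(L^{-2})$, with $e_k(0)=0$. Integrating proves the claim for $k$.

It remains to identify $u_k$ with Eq. (4). In terms of $\psi(z,t)=\sum_{k\ge1}u_kz^k$, Eq. (12) is

$$
\partial_t\psi+(1+2\psi)\,z\,\partial_z\psi=0,\qquad \psi(z,0)=\frac z{1-z}.
$$

Implicit differentiation shows that this is solved, near $z=0$, by

$$
z=\frac{\psi}{1+\psi}\,e^{t(1+2\psi)}.\tag{14}
$$

Lagrange inversion then gives

$$
u_k=\frac1k\,[x^{k-1}]\,(1+x)^ke^{-kt(1+2x)}=\frac{e^{-kt}}k\sum_{j=0}^{k-1}\binom k{j+1}\frac{(-2kt)^j}{j!},
$$

which is Eq. (4). These are Biane's moments of free unitary Brownian motion at time $2t$ [16].

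By Eq. (13) and dominated convergence, we obtain the following rule. If $f=f_0+\sum_{k\ge1}f_k\cos k\theta$ with $\sum_k|f_k|<\infty$, then

$$
\mathbb EX_f\to f_0+\sum_{k\ge1}f_k\,u_k(t)\qquad\text{uniformly in }t\ge0.\tag{15}
$$

## 4. Physical applications

### 4.1. Moments and entanglement

The binomial expansion of $\lambda^n=4^{-n}(e^{i\theta/2}+e^{-i\theta/2})^{2n}$ turns Eq. (15) into Eq. (5).

For the entropy, use the series $\log\cot(\theta/2)=2\sum_{m\text{ odd}}m^{-1}\cos m\theta$, which converges in mean square. It gives

$$
\partial_\theta h=\sin\theta\,\log\cot\frac\theta2=\sum_{k\ge1}\frac{2\sin2k\theta}{4k^2-1},\qquad\text{so}\qquad h=\sum_{k\ge1}\frac{1-\cos2k\theta}{k(4k^2-1)}.
$$

The constant term is $2\log2-1$, and Eq. (15) yields Eq. (6). This is the form in which Ref. [7, Eq. (64)] gives the entropy of Ref. [4].

### 4.2. Charge full-counting statistics

The factorization $1+\alpha\lambda=(1+we^{i\theta})(1+we^{-i\theta})/(1-w)^2$ gives

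$$
\log(1+\alpha\lambda)=-2\log(1-w)-2\sum_{k\ge1}\frac{(-w)^k}k\cos k\theta.\tag{16}
$$

The series converges absolutely, and uniformly on compact subsets of $\Omega$. Since $1-w=2/(1+\sqrt{1+\alpha})$, Eq. (15) proves Eq. (7) for $Q_L$. Setting $\theta=0$ gives $\mathcal F(\alpha,0)=\log(1+\alpha)$.

To check Eq. (8), evaluate $\psi$ at $z=-w$. Eq. (12) gives $\partial_t\mathcal F=2\psi(1+\psi)$. Applying $w\partial_w=\alpha\sqrt{1+\alpha}\,\partial_\alpha$ to Eq. (7) gives

$$
1+2\psi=\sqrt{1+\alpha}\,(1-\alpha\,\partial_\alpha\mathcal F).\tag{17}
$$

Therefore $2\partial_t\mathcal F=(1+\alpha)(1-\alpha\,\partial_\alpha\mathcal F)^2-1$, which is Eq. (8).

For comparison with Ref. [4], note that $w^k=(\alpha/4)^k\,{}_2F_1(k+\frac12,k;2k+1;-\alpha)$. Thus Eq. (7) is Eq. (52) of the arXiv version of that paper, once two misprints are corrected. The summand there needs a factor $k^{-2}$, and the hypergeometric argument should be $-\alpha$.

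## 5. Comparison to the classical SSEP

In this section $\ell$ and the initial occupation configuration are again arbitrary.

### 5.1. Noise-averaged dynamics

We recall why the mean dynamics is classical [1]. Averaged observables evolve with the generator $\hat O\mapsto-\frac12\sum_a[\hat T_a,[\hat T_a,\hat O]]$. Let $\hat O$ be diagonal in the occupation basis, with entries $o(\eta)$. It commutes with the on-site terms.

For each pair $j<k$ there are two Hermitian hopping operators $\hat K=\sqrt{2L}\,\hat T_a$. Each annihilates $|\eta\rangle$ if $\eta_j=\eta_k$, and otherwise maps it to the exchanged configuration $|\eta^{jk}\rangle$, up to a phase. Hence $[\hat K,[\hat K,\hat O]]$ is diagonal, with entries $2o(\eta)-2o(\eta^{jk})$. The generator thus acts as

$$
o(\eta)\mapsto\frac1L\sum_{j<k}\big[o(\eta^{jk})-o(\eta)\big],
$$

which is the generator of the SSEP. In particular, $Z^{\rm class}=\mathbb EZ$.

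### 5.2. Real counting fields

Let $\alpha>-1$ and $f(\lambda)=\log(1+\alpha\lambda)$. Then $Z=e^{\ell X_f}$, and

$$
C_L-Q_L=\frac1\ell\log\mathbb E\,e^{\ell X_f}-\mathbb EX_f .
$$

This is nonnegative by Jensen's inequality, and at most $\kappa K_f/L$ by Eq. (9). Since

$$
(1+\alpha\lambda)^2=\big[(1-\lambda)+(1+\alpha)\lambda\big]^2\ge4(1+\alpha)\lambda(1-\lambda),
$$

we have $K_f\le\alpha^2/[4(1+\alpha)]$. This proves the first bound in Eq. (3).

### 5.3. Complex counting fields

By Lemma 2 in Appendix A, $Z^{\rm class}$ has no zeros in $\Omega$. Hence $g=C_L-Q_L$ is an analytic function of $w$ in the unit disc, with $g(0)=0$.

Take $f=\log|1+\alpha\lambda|$. Eq. (16) gives $|\partial_\theta f|\le2/(1-|w|)$. Since $|\mathbb EZ|\le\mathbb E|Z|=\mathbb E\,e^{\ell X_f}$, Eq. (9) yields

$$
\operatorname{Re}g(w)\le\frac{4\kappa}{(1-|w|)^2L}.
$$

The Borel–Carathéodory inequality states that, for $|w|<\rho<1$,

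$$
|g(w)|\le\frac{2|w|}{\rho-|w|}\,\max_{|w'|=\rho}\operatorname{Re}g(w').
$$

The choice $\rho=(1+|w|)/2$ gives the second bound in Eq. (3). In particular, $C_L$ has the same limit (7) as $Q_L$, and the theorem is proved. ∎

## 6. Outlook

The agreement between quantum and classical counting statistics on the complete graph follows from the unitary invariance of the noise, through Eq. (2), and does not rely on the exact solution. Ref. [4] asked whether finite-time corrections survive the thermodynamic limit for other initial states or other lattices. Part (b) excludes them for all occupation configurations on the complete graph. On a chain Eq. (2) fails, so our argument does not cover the setting of Ref. [8]. It would be interesting to find a gradient estimate that replaces it there.

## Appendix A. Zeros of the classical generating function

The following is a special case of the preservation of stability by symmetric exclusion [14]. It is needed only for complex $\alpha$.

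**Lemma 2.** *For every initial configuration and every $t\ge0$, $Z^{\rm class}(\alpha,t)\ne0$ on $\Omega$.*

*Proof.* The segment from $1$ to $1+\alpha$ avoids $0$, so some open disc $\mathcal D$ contains both points but not $0$. Let $\chi_t(x_1,\dots,x_L)$ be the SSEP average of $\prod_jx_j^{\eta_j}$. It suffices to show that $\chi_t$ has no zeros in $\mathcal D^L$. This is true of the monomial $\chi_0$.

Let $\pi_{jk}$ exchange $x_j$ and $x_k$, so that $\chi_t=\exp[\frac tL\sum_{j<k}(\pi_{jk}-1)]\chi_0$. By the Lie product formula, $\chi_t$ is a limit of polynomials obtained from $\chi_0$ by successive operations $(1-\epsilon)+\epsilon\pi_{jk}$, with $0\le\epsilon<1$. By Hurwitz's theorem and $\chi_t(1,\dots,1)=1$, we need only show that one such operation creates no zeros. Fixing the other variables, this follows from the next claim.

*If $q(x,y)$ is affine in each variable and has no zeros in $\mathcal D^2$, then $q(x,y)/q(y,x)$ is never a negative real number on $\mathcal D^2$.*

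Given $x,y\in\mathcal D$, choose a Möbius map $\varphi(\zeta)=(a\zeta+b)/(c\zeta+d)$ from the unit disc onto $\mathcal D$ which sends $0$ to the hyperbolic midpoint of $x$ and $y$. Then $x=\varphi(\zeta_0)$ and $y=\varphi(-\zeta_0)$ for some $|\zeta_0|<1$. The polynomial $(d^2-c^2\zeta^2)\,q(\varphi(\zeta),\varphi(-\zeta))$ has degree at most two and no zeros in the unit disc. It is therefore proportional to $(1+\mu\zeta)(1+\nu\zeta)$ with $|\mu|,|\nu|\le1$, and

$$
\frac{q(x,y)}{q(y,x)}=\frac{1+\mu\zeta_0}{1-\mu\zeta_0}\cdot\frac{1+\nu\zeta_0}{1-\nu\zeta_0}.
$$

Both factors have positive real part, so their product is not negative. ∎

## Appendix B. The leading finite-size correction

Here we show that the order $1/L$ in Eq. (3) is attained, and that the constant must depend on $\alpha$.

**Proposition.** *Consider the domain wall with $M=\ell=L/2$, and let $t>0$ and $-1<\alpha\le0$. With $z=-w$ and $\psi=\psi(z,t)$,*

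$$
\ell\,(C_L-Q_L)\to\delta=t\psi+\frac12\log\frac{1+2\psi}{(1-z^2)(1+\psi)^2\,[1+2t\psi(1+\psi)]}.\tag{18}
$$

*Consequently $L\sup_{\alpha>-1}(C_L-Q_L)\to\infty$.*

*Proof.* The classical charge jumps from $n$ to $n+1$ at rate $(\ell-n)^2/L$, and to $n-1$ at rate $n^2/L$. Hence

$$
\partial_tZ^{\rm class}=\frac\alpha L\Big[\ell^2-2\ell(1+\alpha)\partial_\alpha+\alpha\,\partial_\alpha(1+\alpha)\partial_\alpha\Big]Z^{\rm class}.
$$

Thus $C_L$ satisfies Eq. (8) with the additional term $L^{-1}\alpha^2\partial_\alpha[(1+\alpha)\partial_\alpha C_L]$.

Each Taylor coefficient of $Q_L-\mathcal F$ at $\alpha=0$ is $O(L^{-2})$, by Eqs. (13) and (16). Together with Eq. (3) and Cauchy's estimates, this shows that each coefficient of $\ell(C_L-\mathcal F)$ is bounded uniformly in $L$ and $t$. Subtract the equation for $\mathcal F$ from that for $C_L$. We find that $\ell(C_L-\mathcal F)$ solves

$$
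\partial_t\delta+\alpha(1+\alpha)(1-\alpha\,\partial_\alpha\mathcal F)\,\partial_\alpha\delta=\frac{\alpha^2}2\,\partial_\alpha\big[(1+\alpha)\partial_\alpha\mathcal F\big],\qquad\delta|_{t=0}=0,
$$

up to an error $O(1/L)$ in each coefficient. This linear system is triangular, so the coefficients converge to those of its unique solution. By Eq. (17), the equation is equivalent to

$$
\big[\partial_t+(1+2\psi)z\partial_z\big]\delta=\psi+\frac{(1+2\psi)z^2}{1-z^2}-z\,\partial_z\psi .
$$

The operator on the left annihilates $\psi$, and Eq. (14) gives

$$
z\,\partial_z\psi=\frac{\psi(1+\psi)}{1+2t\psi(1+\psi)}.
$$

So the expression in Eq. (18), which vanishes at $t=0$, is the solution. By Eq. (3) and Vitali's theorem, $\ell(C_L-Q_L)$ converges throughout $\Omega$ to its analytic continuation.

For $-1<\alpha\le0$ we have $0\le z<1$. The right side of Eq. (14) has positive derivative for $\psi\ge0$, so $\psi$ continues analytically along this interval as the unique nonnegative root. This proves Eq. (18). When $\alpha\to-1$, we have $z\to1$, while the root stays bounded because $t>0$. Hence $\delta\to+\infty$. ∎
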